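# The Cost of an Energy Budget for Thermostatic Loads: Extremal Bounds and Halving Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different marginal prices of energy arise when thermostatic loads are planned optimally and their total energy budget ranges over all feasible values. We treat the sampled problem, in which the price, the ambient temperature and the relaxed controls are constant on each of $n$ periods. If the periods may have any lengths, the maximum for one load is exactly $n(n+1)/2$, and increasing prices attain it. If the periods are equal, the question is governed by the halving-line problem of discrete geometry. Every bound $O(n^\gamma)$, $\gamma>1$, on halving lines holds for each load, and the converse is true if the leak rate may vary between periods. This gives $O(n^{4/3})$ per load, and $n^{1+o(1)}$ if a recently announced halving-line bound is correct. A fixed air conditioner that can hold both comfort limits, and can warm to the upper one within the horizon, has $ne^{\Omega(\sqrt{\log n})}$ marginal prices for suitable increasing prices on equal periods. Finally, for equal periods and fixed physical data, a random shift of the ambient temperature with bounded density reduces the expected number to $O(n\log n)$ per load, and this order is sharp.

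## I. Introduction

A utility that operates a population of air conditioners (ACs) can lower its bill by cooling when energy is cheap. Fontes, Halder, Becerril and Kumar [1], following [2], pose this as an optimal control problem with comfort limits and a prescribed total energy $E$. Their algorithm is steered by the multiplier $\pi^*$ of this budget, the marginal price of energy. They exclude as degenerate the prices of the form $Ae^{\alpha t}+B$, where $\alpha$ is the leak rate of a house.

In this paper, we let $E$ vary and ask how many values $\pi^*$ takes. With $n$ market periods, the minimum cost is a convex piecewise affine function of $E$, which we call the *budget curve*. It is the curve a planner needs in order to choose $E$. We count its pieces.

Without comfort limits, $\pi^*$ is a threshold on the price [2], so there are at most $n$ pieces. With comfort limits and leakage, extra energy can also be spent by cooling earlier instead of later. The marginal price is then the constant $B$ of the curve $Ae^{\alpha t}+B$ whose averages match the prices of the two periods involved. The prices excluded in [1] thus act as the straight lines of a plane geometry, and we show that this geometry controls the count.

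After rescaling, the feasible set of a load is a generalized polymatroid [3], [4], so a quadratic upper bound is standard. Quadratic lower bounds are known for planar sections of zonotopes [5], which correspond to one weighted equality constraint. For matroids, parametric optimization has $O(n^{4/3})$ breakpoints [6], and this is tight [7]. Cong, Xu and Zhou [8] apply these bounds and levels of lines to budget curves under cardinality and matroid constraints. Those results concern 0–1 polytopes, whereas a load has unequal real weights and $2n$ comfort constraints. Exact value functions for storage are computed in [9], with the stored energy or the capacity as the parameter. We know of no earlier subquadratic or superlinear bound for the budget curve of a load.

Our main result reduces the case of equal periods to halving lines, so any bound on these can be used. Dey's bound is $O(n^{4/3})$ [6]. Recent preprints announce $O(n^{4/3-\varepsilon})$ [10] and, as reported in [12], $n^{1+o(1)}$ [11]. It matters that the reduction is to straight lines, since no near-linear bound holds for pseudolines [12] or for general matroids [7].

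Section II sets up the problem. Section III finds the exact maximum over all grids, Section IV treats equal periods, and Section V treats a random ambient temperature. Section VI concludes, and the lemmas are proved in the Appendix. We use the model of [1] but none of its theorems.

## II. Planning with a Variable Budget

Write $[n]=\{1,\dots,n\}$. A grid $0=t_0<\dots<t_n=T$ defines periods of lengths $\Delta_j=t_j-t_{j-1}$. Period $j$ has price $\pi_j$ and ambient temperature $\hat x_j$. In this period, each of $N$ loads applies a constant relaxed control $u_j\in[0,1]$ and obeys
$$\dot x=-\alpha(x-\hat x_j)-\beta u_j,\qquad L\le x\le U,\qquad x(0)=x_0 .$$
The parameters may differ between loads, and we omit the load index. Since $x$ is monotone within a period, the limits need only be imposed on $x_j:=x(t_j)$.

*Assumption A1:* Each load has $\alpha,\beta>0$, $L<U$, $x_0\in[L,U]$, and at least one feasible control.

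This is assumed throughout. Some results also use the following.

*Hypothesis H1:* All periods have length $T/n$.

Let $V(E)$ be the minimum of $\sum_{\rm loads}\sum_j\Delta_j\pi_ju_j$ subject to $\sum_{\rm loads}\sum_j\Delta_ju_j=E$. Let $K$ be the number of affine pieces of $V$. The slopes of these pieces are the kinks of the concave function
$$W(\lambda)=\min_E\,\{V(E)-\lambda E\}.$$
This function is a sum of concave functions, one for each load, so its set of kinks is the union of theirs. We therefore study one load at a time. Adding a constant to all prices only translates the kinks, so all prices below can be made positive.

For one load, put
$$w_j=\int_{t_{j-1}}^{t_j}e^{\alpha t}\,dt,\qquad s_j=\frac{w_j}{\Delta_j},\qquad y_j=\sum_{k\le j}w_ku_k .$$
Then $s_1<\dots<s_n$, and
$$e^{\alpha t_j}x_j=x_0+\alpha\sum_{k\le j}w_k\hat x_k-\beta y_j. \tag{1}$$
Hence the feasible plans form a polytope
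$$\mathcal F=\{y:\ a_j\le y_j\le b_j,\ \ 0\le y_j-y_{j-1}\le w_j,\ \ j\in[n]\},\qquad y_0=0. \tag{2}$$
Here $y_j=a_j$ means $x_j=U$, $y_j=b_j$ means $x_j=L$, and $b_j-a_j\ge(U-L)/\beta$. We have $W(\lambda)=\min_{\mathcal F}J_\lambda$, where
$$J_\lambda=\sum_{j=1}^n c_j(\lambda)\,w_ju_j,\qquad c_j(\lambda)=\frac{\pi_j-\lambda}{s_j}. \tag{3}$$
We add a dummy period $n+1$, with $c_{n+1}\equiv0$ and $1/s_{n+1}:=0$. The lines $c_1,\dots,c_{n+1}$ have strictly increasing slopes. If the leak rate $\alpha>0$ varies between periods, (2) and (3) remain valid with $e^{\alpha t}$ replaced by $\exp\int_0^t\alpha$.

For constant $\alpha$ and $\hat x$, let $\overline u=\frac\alpha\beta(\hat x-U)$ and $\underline u=\frac\alpha\beta(\hat x-L)$ be the holding controls of [1]. Then
$$b_j-y_j=\frac{x_0-L}{\beta}+\sum_{k\le j}w_k(\underline u-u_k),\qquad y_j-a_j=\frac{U-x_0}{\beta}+\sum_{k\le j}w_k(u_k-\overline u). \tag{4}$$
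We call such a load *regular* if $0<\overline u<\underline u<1$.

## III. Size of the Budget Curve: General Grids

**Theorem 1.** *If the loads have constant leak rates taking $r$ distinct values, then*
$$K\le n+r\binom n2 .$$
*For all $n,r\ge1$, equality holds for some grid, some $r$ regular loads and some strictly increasing prices. For $r=1$, any regular load will do, provided that $x_0$ and the grid, including $T$, may be chosen. The same holds with strictly decreasing prices.*

### A. Proof of the extremal result

For $1\le i<j\le n+1$, the *transfer* $(i,j)$ raises $y_i,\dots,y_{j-1}$ at unit rate. It increases $u_i$, decreases $u_j$ if $j\le n$, and leaves the other controls unchanged. It changes $J_\lambda$ at rate $c_i-c_j$, and the energy at rate $1/s_i-1/s_j>0$.

The lines $c_i$ and $c_j$ cross at the *critical value*
$$\lambda_{ij}=\pi_i+\frac{\pi_i-\pi_j}{s_j/s_i-1}\quad(j\le n),\qquad \lambda_{i,n+1}=\pi_i. \tag{5}$$
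Prices are *generic* if these values are distinct. Generic prices are dense, since the $\lambda_{ij}$ are distinct linear forms in the prices.

In a given plan, an index $k\in[n]$ has the *status* warm if $y_k=a_k$, cold if $y_k=b_k$, and free otherwise. Cutting $[n+1]$ after every index that is not free divides it into *blocks*. A period $k\le n$ is *marginal* if $0<u_k<1$. The dummy period is always marginal.

**Lemma 1.**

(a) *Every edge of $\mathcal F$ is parallel to a transfer. Hence every kink is a critical value.*

(b) *For generic prices, the minimizer $y(\lambda)$ is unique at noncritical $\lambda$ and changes only at kinks. As $\lambda$ increases through a kink $\lambda_{ij}$, it moves along an edge by a positive multiple of the transfer $(i,j)$. At the midpoint of this edge, $i$ and $j$ are marginal and lie in one block. Whatever is free or marginal at either end of the edge is also so at the midpoint.*

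(c) *Let $f$ be marginal in a minimizer of $J_\lambda$, and let $k\le n$ lie in its block. Then $u_k=1$ if $c_k<c_f$, and $u_k=0$ if $c_k>c_f$. In particular, the marginal periods of one block have equal values of $c$.*

By (b), every $y_k(\lambda)$ is nondecreasing, so a larger budget makes the house no warmer at any grid time. This is an instance of monotone comparative statics [13].

**Lemma 2.**

(a) *Sufficiently small changes of the prices, and sufficiently small enlargements of the intervals $[a_j,b_j]$, do not decrease $K$.*

(b) *Let $\Phi$ be a nonempty face of $\mathcal F$, and suppose that $\min_\Phi J_\lambda$ has $K'$ kinks for some prices. Then $K\ge K'$ for some prices. If $y_n=a_n$ on $\Phi$, these can be taken strictly increasing.*

To make every critical value a kink, we use two recursive definitions. Both hold automatically when $n\le1$. Fix $\mu\in(0,1)$.

A positive vector $(\kappa;w_1,\dots,w_n)$ is *admissible* if $\kappa':=\kappa-(1-\mu)w_1$ is positive, $(\kappa';w_2,\dots,w_{n-1})$ is admissible, and
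$$\kappa'+\mu w'<(1-\mu)w_n,\qquad (1-\mu)(w'+w_n)<\kappa'+w_1, \tag{6}$$
where $w'=w_2+\dots+w_{n-1}$.

Lines $c_1,\dots,c_{n+1}$ with strictly increasing slopes are in *shaker order* if their crossings have distinct abscissas and begin, from left to right, with
$$(n,n+1),\ (n-1,n+1),\ \dots,\ (1,n+1),\ (1,2),\ (1,3),\ \dots,\ (1,n), \tag{7}$$
and if $c_2,\dots,c_n$ are in shaker order. This is the order of the swaps in cocktail shaker sort.

**Lemma 3.** *For an admissible vector and lines in shaker order, the minimum of $\sum_{j\le n}(c_j-c_{n+1})w_ju_j$ over $u\in[0,1]^n$, subject to*
$$z_j:=\kappa+\sum_{k\le j}w_k(\mu-u_k)\ge0,\qquad j\in[n],$$
*has a kink at each of the $n(n+1)/2$ crossings.*

*Proof of Theorem 1.* By (5), the $n$ values $\lambda_{i,n+1}$ are common to all loads, and the other critical values depend on the load only through $\alpha$. Lemma 1(a) gives the upper bound.

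Now fix a regular load and put $\mu=\underline u$. Admissible vectors exist by induction: given the inner vector, choose $w_n$ and then $w_1$ large enough for (6), and set $\kappa=\kappa'+(1-\mu)w_1$. Admissibility is invariant under scaling, so we may assume $\kappa+\mu\sum_jw_j<(U-L)/\beta$. Choose the grid with these weights and put $x_0=L+\beta\kappa$. By (4), the limit $U$ is never reached, and $\mathcal F$ is the feasible set of Lemma 3.

Shaker order can be realized with any increasing slopes. Given $c_2,\dots,c_n$, place $c_1$ so low that it meets them to the left of all their crossings. Then place $c_{n+1}$ so high that it meets all the others further left still. Use the slopes $-1/s_j$, and translate vertically so that $c_{n+1}\equiv0$. The zeros of $c_1,\dots,c_n$ are then the prices, and they decrease strictly by (7). Lemma 3 gives $K=n(n+1)/2$.

The substitution $(x,u,\pi,\lambda)\mapsto(-x,1-u,-\pi,-\lambda)$ turns a regular load into a regular load with band $[-U,-L]$ and ambient temperature $\beta/\alpha-\hat x$. It changes $J_\lambda$ only by an affine function of $\lambda$. Applying the construction to the reflected load therefore gives increasing prices for the original one.

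All conditions used are strict inequalities. They persist when $\alpha$ is changed slightly and the grid, prices and other parameters are kept. The derivative of $\ln s_j$ in $\alpha$ is a weighted mean of the times in period $j$, so $s_j/s_i$ increases strictly with $\alpha$ for $i<j\le n$. By (5), $r$ distinct nearby leak rates give $n+r\binom n2$ distinct kinks. ∎

### B. Example

Take the AC of [1], with $\alpha=0.1$, $\beta=2$, $[L,U]=[18,22]$, $\hat x=30$ and $x_0=19$. Use periods of lengths $(1,\frac12,1)$ and prices $(4,3,1)$. Then $\kappa=0.5$ and $w\approx(1.052,0.567,1.222)$ are admissible for $\mu=0.6$, and $U$ is never reached. Starting from $u=0$, all six possible pieces occur (values are rounded).

| Transfer | Marginal price | Plan at end of piece | Budget at end of piece |
|---|---|---|---|
| (3,4) | 1 | (0, 0, 1) | 1 |
| (2,4) | 3 | (0, 1, 1) | 1.5 |
| (1,4) | 4 | (0.395, 1, 1) | 1.895 |
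| (1,2) | 16.90 | (0.934, 0, 1) | 1.934 |
| (1,3) | 22.54 | (1, 0, 0.943) | 1.943 |
| (2,3) | 28.57 | (1, 0.740, 0.6) | 1.970 |

## IV. Size of the Budget Curve: Equal Periods

Two points of a planar set of $2k$ points form a *halving pair* if their line has exactly $k-1$ points strictly on each side. Let $H(m)$ be the largest number of halving pairs in a set of at most $m$ points. Halving pairs survive small perturbations, so requiring general position does not change $H$. Points in convex position show that $H(2k)\ge k$.

**Theorem 2.** *Assume H1, and allow the positive leak rates to vary between periods.*

(a) *For all loads, prices and ambient temperatures,*
$$K\le 10N\sum_{d=0}^{\lfloor\log_2n\rfloor}2^d\,H(20n/2^d).$$

(b) *If a set of $2k$ points has $h$ halving pairs, then some single load on $4k$ periods has $K\ge h$ for suitable prices.*

*Consequently, for each $\gamma>1$, the bound $K=O(Nn^\gamma)$ holds in this model if and only if $H(n)=O(n^\gamma)$.*

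Part (a) includes constant leak rates, and its constants do not depend on any physical data. With [6] it gives $K=O(Nn^{4/3})$. The bounds announced in [10] and [11] would give $O(Nn^{4/3-\varepsilon})$ and $Nn^{1+o(1)}$. A linear bound is false, even for one fixed AC.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $T$ and a regular load that, left OFF, reaches $U$ before time $T$. Under H1, for all large $n$, some strictly increasing prices give $K\ge ne^{c\sqrt{\ln n}}$.*

This has the same form as Tóth's lower bound for $H(n)$ [14].

### A. Proof of the upper bound

We use only the form (2)–(3) and the inequalities $w_1<\dots<w_n$, which follow from H1. By Lemma 2(a), we may assume that the prices are generic. We may also assume that no difference $g_q-g_p$ is a subset sum of the weights, where $0\le p<q\le n$, $g_0=0$ and $g_k\in\{a_k,b_k\}$. Every block then contains a marginal period. By Lemma 1(c), at noncritical $\lambda$ every block of $y(\lambda)$ contains exactly one.

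Fix $p\in[n]$. Let $B_p(\lambda)$ be the block containing $p$, let $f$ be its marginal period, and put $\theta_p(\lambda)=c_f(\lambda)$. This is the marginal value of stored cooling in period $p$. Its *rank* in a family of lines is the number of those lines strictly below it.

Equal periods enter as follows. Within a block, the rank counts the ON periods. It is therefore the integer part of the block's energy, measured in periods, and a transfer inside the block increases that energy.

**Lemma 4.** *The function $\theta_p$ extends continuously to all $\lambda$. Let $I\subseteq[n]$ be an interval of $m$ periods containing $p$. Ignoring critical values, the set where $B_p(\lambda)\subseteq I$ consists of at most three intervals. On each, the rank of $\theta_p$ in $\{c_k:k\in I\}$ decreases at most $4m$ times.*

**Lemma 5.** *Take $m$ nonvertical lines with distinct slopes and distinct crossing abscissas. Let $\theta$ be continuous on an open interval, with its graph in their union. If its rank decreases at most $D$ times, then its graph contains at most $m+2D+2H(4m+4D)$ crossings.*

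*Proof of Theorem 2(a).* It suffices to treat one load. Since $y_k(\lambda)$ is nondecreasing, each index changes status at most twice. So at most $2n$ kinks change a status.

Let $\lambda_{ij}$ be any other kink. The indices $i,\dots,j-1$ are free on both sides of it, so $i$ and $j$ lie in a block $B$ that is the same on both sides. Let $f$ be the marginal period of $B$ just before the kink. Lemma 1(c), applied at the midpoint of the edge, gives $c_f=c_i=c_j$ at $\lambda_{ij}$. Hence $f\in\{i,j\}$, and for every $p\in B\cap[n]$ the graph of $\theta_p$ contains the crossing of $c_i$ and $c_j$. If $n+1\in B$, then $j=f=n+1$, and there are at most $n$ such kinks.

For the remaining kinks, form a binary tree of intervals. Start with $[n]$, and split each interval $I$ by deleting a median element $p(I)$. At depth $d$ there are at most $2^d$ intervals, each of size at most $n/2^d$. Descending the tree, we find an interval with $p(I)\in B\subseteq I$, and we charge the kink to it. By Lemmas 4 and 5, an interval of size $m$ receives at most
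$$3\,\bigl(9m+2H(20m)\bigr)\le 9H(20m)$$
charges. Summing over the tree and using $3n\le H(20n)$ completes the proof. ∎

### B. Proof of the lower bounds

We represent period $j$ by the point $(s_j,\pi_j)$.

**Lemma 6.** *Let $G$ be a set of $2k$ periods with weights in $[w,(1+1/k)w]$, and let $kw\le Q<(k+1)w$. Suppose that the points of $G$ have $h$ halving pairs. After a small perturbation of the prices, the minimum of $\sum_Gc_jw_ju_j$ over*
$$\Bigl\{u\in[0,1]^G:\ \sum_Gw_ju_j=Q\Bigr\} \tag{8}$$
*has at least $h$ kinks.*

*Proof of Theorem 2(b).* We may assume that the given points have abscissas $\sigma_1<\dots<\sigma_{2k}$. Take $n=4k$ periods of length $\Delta$. For $l<2k$, give period $2l$ the leak rate $\epsilon(\sigma_{l+1}-\sigma_l)$. Give all other periods the rate $\epsilon^2$. Then
$$s_{2l-1}=1+\epsilon\Delta(\sigma_l-\sigma_1)+O(\epsilon^2).$$
Let $G$ be the set of odd periods, with the given ordinates as prices. For small $\epsilon$, its points have at least $h$ halving pairs.

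Fix $\beta$, $L$ and the ambient temperature. Take $x_0=L+\beta\Delta(k+\frac32)$ and $U>x_0$. As $\epsilon\to0$, we have $w_j\to\Delta$ and $b_j\to(k+\frac32)\Delta$, while $a_j$ tends to a negative limit.

Consider the face on which $u_n=1$, the other even periods are OFF, and $y_n=b_n$. There $0\le y_j\le Q:=b_n-w_n$ for $j<n$, and $Q\to(k+\frac12)\Delta$. So for small $\epsilon$ no other comfort constraint binds, and the face is the set (8). Lemma 6 with $w=\Delta$ and Lemma 2(b) finish the proof. ∎

With a constant leak rate, the abscissas $s_j$ form a geometric progression and cannot be chosen. We use the following result of Kovács and Tóth [15, Lemma 1, inequality (2) and Claim 3.1].

> There are $c_0>0$ and even integers $m_i\to\infty$, with $\ln m_{i+1}/\ln m_i\to1$, such that the following holds for each $m=m_i$. Some set of $m$ points with abscissas in $[0,1]$ has at least $me^{c_0\sqrt{\ln m}}$ halving pairs that remain halving when each point is moved horizontally by at most $m^{-9}$.

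The next lemma adapts their device of interleaving flattened copies.

**Lemma 7.** *Fix $\alpha$ and $T$, and assume H1. Let $m=m_i$ be large, $k=m^{11}$ and $n\ge m^{23}$. Any $3k$ consecutive periods contain a set $G$ of $2k$ periods whose points, for suitable prices, have at least $ke^{c_0\sqrt{\ln m}}$ halving pairs.*

*Proof of Theorem 3.* Let $m$ be the largest $m_i$ with $m^{23}\le n$, and put $k=m^{11}$. Implied constants may depend on the load and on $T$. Since $k^2/n\to0$, any $O(k)$ consecutive weights lie in $[w,(1+1/k)w]$, where $w$ is the first of them.

We build a *window* that starts at temperature $U$. It consists of:

1. $\ell=\lceil6k/(1-\overline u)\rceil$ ON periods;
2. $3k$ periods as in Lemma 7, of which those outside $G$ are OFF;
3. $\ell'$ OFF periods.

By (4), the window ends at $U$ exactly when $\sum_Gw_ju_j$ equals
$$Q=\overline u\sum_{\rm window}w_j-\sum_{\text{part 1}}w_j .$$
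For $\ell'=0$ we have $-O(kw)\le Q<0$. Each further OFF period adds an amount in $[\overline uw,w)$. So some $\ell'=O(k)$ gives $kw\le Q<(k+1)w$.

Every control in (8) now respects the comfort limits. Indeed, $y_j-a_j$ rises to at least $6kw$ in part 1, loses less than $6kw$ in part 2, and falls monotonically to zero in part 3. Throughout, it is $O(k/n)$, which is less than $b_j-a_j$.

Impose $y_j=\max\{0,a_j\}$ until the temperature is $U$. Then place $\Omega(n/k)$ windows one after another, and impose $y_j=a_j$ on the remaining periods. These conditions define a face of $\mathcal F$ with $y_n=a_n$, and this face is a product of sets (8). By Lemmas 6 and 7, each factor contributes at least $ke^{c_0\sqrt{\ln m}}$ kinks. Adding a suitable constant to the prices of each window makes these sets of kinks disjoint.

Lemma 2(b) gives strictly increasing prices with $K=\Omega(ne^{c_0\sqrt{\ln m}})$. Since $\ln m\sim(\ln n)/23$, we may take $c=c_0/5$. ∎

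## V. The Random Ambient Temperature Case

The constructions above are tuned to the ambient temperature. In the spirit of smoothed analysis [16], we now perturb that temperature by a single random number and leave the prices arbitrary.

**Theorem 4.** *Consider one load with a constant leak rate.*

(a) *Fix any grid and prices. Let the ambient temperatures be $\hat x_j+\xi$, where $\xi$ has a density bounded by $\rho$ and A1 holds almost surely. Then*
$$\mathbb E K\le n+\frac{2\rho\beta}{\alpha}\sum_{j=1}^n\Bigl(\alpha T+\ln\frac T{\Delta_j}\Bigr).$$
*Under H1, this is $n+(2\rho\beta/\alpha)\,n(\alpha T+\ln n)$.*

(b) *Fix $\alpha,\beta,L,U,T$, $x_0=U$ and $\eta\in(0,\frac12)$, and assume H1. For all large $n$, there is one strictly increasing price vector for which $K=\Omega(n\log n)$, uniformly over all constant ambient temperatures with $\overline u\in[\eta,1-\eta]$.*

For a population, the bounds in (a) can be added, even when all loads share the same $\xi$.

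### A. Proof of the average bound

Write $w_{i:j}=w_i+\dots+w_j$. Note that the critical values do not depend on $\xi$.

**Lemma 8.** *Let the prices be generic and let $i<j\le n$. If $\lambda_{ij}$ is a kink for two shifts $\xi<\xi'$, then*
$$\xi'-\xi\le\frac\beta\alpha\,\frac{w_i+w_j}{w_{i:j}} .$$

*Proof of Theorem 4(a).* For generic prices, Lemma 8 gives
$$\mathbb EK\le n+\frac{\rho\beta}\alpha\sum_{i<j\le n}\frac{w_i+w_j}{w_{i:j}}.$$
Since $w_j/w_{i:j}\le\ln(w_{i:j}/w_{i:j-1})$, we have $\sum_{j>i}w_j/w_{i:j}\le\ln(w_{1:n}/w_i)$. Symmetrically, $\sum_{i<j}w_i/w_{i:j}\le\ln(w_{1:n}/w_j)$. Now use $w_{1:n}\le Te^{\alpha T}$ and $w_j\ge\Delta_j$. For other prices, approximate by generic ones and apply Lemma 2(a) and Fatou's lemma. ∎

### B. Proof of sharpness

Put $e_j=1/s_j-1/s_{j+1}>0$. Given numbers $\tau_1,\dots,\tau_n$, the prices $\pi_j=s_j\sum_{l=j}^ne_l\tau_l$ satisfy
$$c_i(\lambda)-c_j(\lambda)=\sum_{l=i}^{j-1}e_l(\tau_l-\lambda).$$
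Choose $M$ with $(M-1)\min_le_l>\sum_le_l$. For $l<n$, put $\tau_l=M^{2\nu}$, where $2^\nu$ is the largest power of two dividing $l$. Take $\tau_n\ge M^{2n}$ so large that the prices increase strictly. This is possible because $\tau_n$ contributes $e_n\tau_ns_j$ to $\pi_j$.

For each $h\ge1$ with $2^h\le\sqrt n$, put $\lambda_h=M^{2h-1}$. Cut the periods into windows, after every multiple of $2^h$ and after $n$. At $\lambda_h$, for $i<j$, we have $c_i>c_j$ if a cut separates $i$ from $j$, and $c_i<c_j$ otherwise. Perturb the prices to generic ones, keeping all these strict inequalities and the monotonicity. Nothing so far depends on $\hat x$.

Let $u^h$ have the form $(1,\dots,1,v,0,\dots,0)$ in each window, with $v\in[0,1]$ and $\sum_{\rm window}w_j(u_j-\overline u)=0$. By (4), $y_j-a_j$ rises and then returns to zero in each window, and it is $O(n^{-1/2})$. So $u^h$ is feasible for large $n$. It is a vertex, since its tight constraints determine it.

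At $u^h$, transfers within a window and reversed transfers across a cut are infeasible. All other transfers and reversed transfers strictly increase $J_{\lambda_h}$. By Lemma 1(a), $u^h$ is the unique minimizer at $\lambda_h$.

In a window of length $\ell\le\sqrt n$, the weights agree up to a factor $1+O(1/\ell)$. So $\overline u\ell+O(1)$ periods are ON. With $\ell=2^h$, the plans $u^h$ and $u^{h+1}$ therefore differ in at least
$$\bigl(\min\{2\overline u,1\}-\overline u\bigr)\ell-O(1)\ge\eta\ell-O(1)$$
periods of the first half of each complete window of length $2\ell$. Once $h$ exceeds a constant, they differ in at least $\eta n/8$ periods in total.

Each kink changes at most two controls. So at least $\eta n/16$ kinks lie between $\lambda_h$ and $\lambda_{h+1}$, for $\frac12\log_2n-O(1)$ values of $h$. This proves Theorem 4(b). ∎

The plan $u^h$ has about $n/2^h$ cooling cycles, although the prices increase. Thus the single cooling phase stated for increasing prices in [1, Proposition 2] does not carry over to the sampled problem. The reason is that adding $As_j$ to the prices makes them increasing for large $A$, yet changes the cost only by $Ay_n$, a function of the final temperature.

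## VI. Conclusions

For the sampled planning problem, the budget curve of one load has at most $n(n+1)/2$ pieces, and this is exact. Equal periods reduce the count to the halving-line problem. A random shift of the ambient temperature reduces it further, to a worst-case expectation of order $n\log n$. Increasing prices suffice for the lower bounds of Theorems 1, 3 and 4.

Our converse reduction from arbitrary point sets uses a leak rate that varies between periods. For a constant rate we have proved only the lower bound of Theorem 3, and the exact order of growth on equal periods remains open.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

(a) A tight constraint in (2) fixes a coordinate or the difference of two consecutive coordinates. So the directions of a face are the vectors that are constant on certain runs of indices and vanish on some of these runs. If this space has dimension one, it is spanned by the indicator of a run, which is a transfer. At a kink, the optimal face contains an edge. Since $J_\lambda$ is constant on that edge, $c_i=c_j$ for some $i<j$.

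(b) By (a), the optimal face is a vertex at noncritical $\lambda$. At $\lambda_{ij}$, all its edges are parallel to $(i,j)$, so it is a vertex or an edge. The minimizers just before and just after $\lambda_{ij}$ are its points of least and greatest energy, and the transfer increases energy. Finally, a constraint that is slack at either end of an edge is slack at its midpoint. This covers both bounds on each of $u_i$, $u_j$ (if $j\le n$) and $y_i,\dots,y_{j-1}$, since these quantities vary along the edge.

(c) All indices separating $k$ from $f$ are free. If the assertion failed, a small transfer or reversed transfer between $k$ and $f$ would be feasible and would decrease $J_\lambda$. ∎

### B. Proof of Lemma 2

(a) Under both perturbations, $W$ converges pointwise as their size tends to zero. For the enlargement, this follows from compactness. Choose disjoint closed intervals centered at the kinks. At each center, $W$ strictly exceeds the mean of its values at the two ends. These finitely many inequalities persist, and each forces a kink in its interval.

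(b) Every linear function of the plan is the cost of some price vector. Choose prices $\psi$ whose cost is minimized over $\mathcal F$ exactly on $\Phi$. The prices $(s_j)$ have cost $y_n$. So if $y_n=a_n$ on $\Phi$, we may add a large multiple of $(s_j)$ and assume that $\psi$ increases strictly.

Take a bounded open interval containing the $K'$ kinks for the given prices $\pi$. For large $M$ and all $\lambda$ in this interval, every optimal vertex for the prices $\pi+M\psi$ lies in $\Phi$. The added cost is constant on $\Phi$, so all $K'$ kinks remain. If $\psi$ increases strictly, then so does $\pi+M\psi$ for large $M$. ∎

### C. Proof of Lemma 3

For $n=0$ there is nothing to prove. For $n=1$, the minimizer changes from $0$ to $\min\{1,\mu+\kappa/w_1\}>0$ at the crossing.

Let $n\ge2$. The constraint $z_n\ge0$ reads $y_n\le Q$, where $Q=\kappa'+w_1+\mu(w'+w_n)$. The conditions (6) say that
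$$w'+w_n<Q<w_1+w_n .$$
First keep only this constraint and $u\in[0,1]^n$. The minimizer fills the periods with $c_j<c_{n+1}$ in increasing order of $c_j$, up to total weight $Q$. It starts at $u=0$, and the crossings (7) act as follows.

- Periods $n,n-1,\dots,2$ are switched ON in turn.
- At $(1,n+1)$, the control $u_1$ becomes $(Q-w'-w_n)/w_1\in(0,1)$.
- At $(1,k)$, for $k=2,\dots,n-1$, period $k$ is switched OFF and $w_1u_1$ grows by $w_k$. It stays below $w_1$.
- At $(1,n)$, the control $u_1$ becomes $1$ and $u_n$ becomes $(Q-w_1)/w_n\in(0,1)$.

In each of these plans, $z_1\ge\kappa'>0$, $z_n\ge0$ and $u_2\le\dots\le u_n$. So $z_1,\dots,z_n$ first rises and then falls, and all $z_j$ are nonnegative. The plans are therefore optimal for the full problem. Consecutive plans differ by a nonzero multiple of a transfer $(i,j)$, and $c_i-c_j$ has nonzero slope. So every crossing in (7) is a kink.

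After these crossings, $c_1$ is the lowest line and $c_{n+1}$ is the highest. Write the objective as
$$\sum_{j<n}(c_j-c_n)w_ju_j+(c_n-c_{n+1})y_n .$$
Minimize the first sum subject to $z_1,\dots,z_{n-1}\ge0$. Any minimizer has $u_1=1$. Otherwise, let $k$ be the first of $2,\dots,n-1$ with $u_k>0$, or let $k=n$ if there is none. Then $z_1,\dots,z_{k-1}>0$, and the transfer $(1,k)$ is an improvement.

With $u_1=1$, the first sum is an affine function of $\lambda$ plus the objective of the inner problem, which has data $(\kappa';w_2,\dots,w_{n-1})$ and lines $c_2,\dots,c_n$. The second term is smallest when $y_n=Q$. This is attained for every inner plan, because $u_n=\mu+z_{n-1}/w_n$ lies in $(0,1)$ by (6). So the value is an affine function plus the inner value, and induction supplies the remaining kinks. ∎

### D. Proof of Lemma 4

At a kink, let $f^-$ and $f^+$ be the marginal periods of $B_p$ just before and just after. At the midpoint of the edge, both are marginal and lie in the block of $p$. By Lemma 1(c), $c_{f^-}=c_{f^+}$ at the kink. So $\theta_p$ extends continuously.

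Each index is free on an interval of values of $\lambda$, since $y(\lambda)$ is nondecreasing. Hence $\Lambda_k=\{\lambda:k\in B_p(\lambda)\}$ is an interval for each $k$. We have $B_p\subseteq I$ exactly when neither neighbor of $I$ lies in $B_p$. The complement of two intervals has at most three components.

Fix one component. At most $2(m+1)$ critical values change the status of an index in $I\cup\{\min I-1\}$. At any other critical value in the component, $B=B_p$ is the same on both sides. By Lemma 1(c), the number of lines of $B$ below $\theta_p$ is $\lfloor\sum_{k\in B}u_k\rfloor$.

This number does not decrease at such a value. A transfer with exactly one end in $B$ would raise $y$ at an index bounding $B$, and would thus change its status. A transfer $(i,j)$ inside $B$ changes the sum at rate $1/w_i-1/w_j>0$. Other transfers leave the sum unchanged.

So a decrease of the rank requires a line $c_k$, with $k\in I\setminus B$, to pass from below $\theta_p$ to above it. If $k<p$, then $c_k$ has smaller slope than every line of $B$, and this is impossible. If $k>p$, then $c_k-\theta_p$ is continuous and strictly increasing on each of the at most two components of the complement of $\Lambda_k$. So each such $k$ accounts for at most two decreases. The total is at most $2(m+1)+2(m-1)=4m$. ∎

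### E. Proof of Lemma 5

At a crossing on the graph, $\theta$ either stays on its line and its rank changes by one, or turns onto the other line and keeps its rank. The rank changes nowhere else. It lies between $0$ and $m$, so there are at most $m+2D$ crossings of the first kind.

We cancel these changes by padding with extra lines, a familiar device in the study of levels. Just after each crossing of the first kind, add a line through the graph, so steep that it meets the graph only once. Choose the sign of its slope so that it undoes the change of rank. There are now $M\le2m+2D$ lines, and the rank has one value $r_0$ near all the turns.

Each turn is therefore a crossing of exactly two lines, with $r_0-1$ or $r_0$ lines strictly below it. Consider either class of turns. Add at most $M$ lines, passing above all these crossings or below all of them, so that each has equally many lines above and below. By point–line duality, the crossings become halving pairs of a set of at most $2M$ points. So there are at most $2H(4m+4D)$ turns. ∎

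### F. Proof of Lemma 6

Make the prices generic while keeping the halving pairs. Let $\{i,j\}$ be such a pair, and put $\lambda=\lambda_{ij}$. The line through the two points is $s\mapsto\lambda+c_i(\lambda)s$. So $c_l(\lambda)<c_i(\lambda)$ exactly for the $k-1$ points below it.

These points have total weight in $[(k-1)w,kw)$. The minimizers switch their periods ON and switch the periods above the line OFF. The remaining weight lies in $(0,2w)\subseteq(0,w_i+w_j)$, and it may be shared between $i$ and $j$ in any feasible way. So the minimizers form a segment on which the energy varies, and $\lambda_{ij}$ is a kink. These kinks are distinct by genericity. ∎

### G. Proof of Lemma 7

Put $R=m^{10}$, so that $k=mR$. Let $(\sigma_p,\zeta_p)$, $0\le p<m$, be the Kovács–Tóth set. Number the last $2k$ of the given periods $0,\dots,2k-1$. For $0\le g<R$, assign point $p$ of *copy* $g$ to the period numbered
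$$\nu=m\bigl(g+\lfloor R\sigma_p\rfloor\bigr)+p .$$
These numbers lie in the stated range. They are distinct, since $\nu$ determines first $p$ and then $g$.

The abscissa of period $\nu$ is proportional to $e^{\delta\nu}$, where $\delta=\alpha T/n$, and
$$\frac{e^{\delta\nu}-1}{\delta k}=\frac\nu k+O(\delta k)=\frac gR+\sigma_p+O(m^{-10}).$$
So each copy, with ordinates $\zeta_p$, has at least $me^{c_0\sqrt{\ln m}}$ halving pairs.

Split the first $k$ periods into $R$ *groups* of $m$ periods, indexed by $g$. Let $G$ consist of the groups and the copies. Choose $s^*$ strictly between the abscissas of the groups and those of the copies. Give the period $j$ holding point $p$ of copy $g$ the price $g(s_j-s^*)+\epsilon^2\zeta_p$. Give the periods of group $g$ the prices $g(s_j-s^*)\pm\epsilon$, half with each sign.

Each copy has undergone an affine map, so it keeps its halving pairs. Over the range of abscissas, a halving line of copy $g$ is within $O(\epsilon^2)$ of the line $g(s-s^*)$. For small $\epsilon$ it therefore splits group $g$ evenly. For $g'\ne g$, it has copy $g'$ and group $g'$ on opposite sides. So it halves $G$. Summing over the $R$ copies proves the lemma. ∎

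### H. Proof of Lemma 8

Let $(x,u)$ and $(x',u')$ be the midpoints of the optimal edges at $\lambda=\lambda_{ij}$, for the shifts $\xi$ and $\xi'$. In both plans, $i$ and $j$ are marginal and lie in one block. By genericity, $c_k\ne c_i=c_j$ for every other $k\in[n+1]$. Since $\xi<\xi'$, equation (1) gives
$$x_{k-1}\le x'_{k-1}\ \text{ and }\ x_k\ge x'_k\quad\Longrightarrow\quad u_k<u'_k. \tag{9}$$

We first show that $x_{i-1}\le x'_{i-1}$. Otherwise, since $x_0=x'_0$, there is $k<i$ with $x_{k-1}\le x'_{k-1}$ and $x_l>x'_l$ for $k\le l<i$. By (9), $u_k<1$ and $u'_k>0$. Also $x_l>L$ and $x'_l<U$ for these $l$. So the transfer $(k,i)$ is feasible at $u$, and its reverse is feasible at $u'$. Optimality gives $c_k=c_i$, a contradiction.

Next we show that $x_j\ge x'_j$. Otherwise, let $k>j$ be the first index with $x_k\ge x'_k$, or let $k=n+1$ if there is none. For $j\le l<k$ we have $x_l<x'_l$, so $x_l<U$ and $x'_l>L$. If $k\le n$, then (9) gives $u_k<1$ and $u'_k>0$. So the transfer $(j,k)$ is feasible at $u'$, and its reverse is feasible at $u$. This gives $c_j=c_k$, again a contradiction.

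By Lemma 1(c), $u_k=u'_k$ for $i<k<j$. Hence (1) yields
$$0\ \ge\ e^{\alpha t_j}(x'_j-x_j)-e^{\alpha t_{i-1}}(x'_{i-1}-x_{i-1})\ \ge\ \alpha(\xi'-\xi)\,w_{i:j}-\beta(w_i+w_j),$$
which is the assertion. ∎
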